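# Monotonicity and Consensus: A Proof by Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the characterization of sample-based abductive explanations that stay valid when the sample grows. Mencía, Béjar, Mencía and Marques-Silva proved that these are exactly the explanations derivable by consensus, and also exactly those that are correct for every classifier agreeing with the sample. We prove both theorems together, in three short paragraphs and with no auxiliary results. The proof reads a consensus derivation as a decision tree, and consults the sample only at the leaves. It covers arbitrary finite domains, any number of classes, and the unrestricted consensus rule.

## 1 Introduction

Logic-based Explainable Artificial Intelligence (XAI) justifies a prediction by a set of feature values that suffices for it. When the model cannot be inspected, sufficiency is checked against a sample of its predictions (Cooper and Amgoud 2023; Marques-Silva, Lefebre-Lobaina, and Martinez 2025). An explanation obtained in this way may be refuted by the next instance observed. Those that can never be refuted are called *monotonic*.

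Mencía et al. (2026) showed that an explanation is monotonic if and only if it can be derived by consensus from the sampled points of its class. Their proof follows the meaning of each intermediate term of a derivation: whether it is an explanation, of which kind, and which points it covers. Together with the companion result on ground-truth explanations, this takes five propositions and a lemma proved by two inductions.

This paper shows that such bookkeeping is unnecessary. A consensus step has one premise for each value of a feature, so it can be read as a test of that feature. Read in this way, a derivation of a term sends every point satisfying the term to a leaf, and that leaf is the point itself. Conversely, the tree that tests all features missing from a term is already a derivation of it. These two observations give the theorem.

Section 2 fixes the definitions and Section 3 credits earlier work. Section 4 contains the proof, Section 5 compares it with the known arguments, and Section 6 concludes.

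## 2 Preliminaries

We work in the setting of Mencía et al. (2026).

**Basic definitions.** Each feature $i\in\{1,\dots,m\}$ has a finite domain $\mathbb D_i$ with at least two values. The *points* are the elements of $\mathbb F=\mathbb D_1\times\dots\times\mathbb D_m$, and $\mathbb K$ is a set of at least two classes. A *sample* $\mathcal S$ is a set of *instances* $(\mathbf u,c)\in\mathbb F\times\mathbb K$ in which no point occurs twice. We write $\mathbb S_c$ for the set of points that have class $c$ in $\mathcal S$. An *extension* of $\mathcal S$ is a function $\mathbb F\to\mathbb K$ that agrees with $\mathcal S$.

A *term* is a set of literals $(x_i=a)$, with $a\in\mathbb D_i$ and at most one literal per feature. We identify a point with the term formed by its $m$ literals. Thus $\mathbf u$ satisfies $\mathcal T$ exactly when $\mathcal T\subseteq\mathbf u$. The set of these points is $\mathsf{dom}(\mathcal T)$.

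**Explanations over samples.** Let $I=(\mathbf v,c)\in\mathcal S$. A term $\mathcal T\subseteq\mathbf v$ is a *sample-based weak abductive explanation* (sbWAXp) for $I$ if every sampled point containing $\mathcal T$ has class $c$. It is a *guaranteed ground-truth WAXp* if every extension of $\mathcal S$ assigns $c$ to every point containing $\mathcal T$.

**Example 1.** *We borrow the running sample of Mencía et al., which has three binary features, $\mathbb S_0=\{000,001,011,100\}$ and $\mathbb S_1=\{101,110\}$. Terms are written as strings, with $\ast$ for an omitted feature. Both $00{\ast}$ and $0{\ast}{\ast}$ are sbWAXps for $(000,0)$.*

**Explanation functions.** An *explainer* $\xi$ maps each pair $(\mathcal S,I)$ with $I\in\mathcal S$ to a nonempty set of sbWAXps for $I$. It has no access to the classifier, and points added to a sample may carry any class.

**Definition 1** (Monotonicity). *An explainer is* monotonic *if $\xi(\mathcal S,I)\subseteq\xi(\mathcal S',I)$ whenever $I\in\mathcal S\subseteq\mathcal S'$. An sbWAXp for $I$ in $\mathcal S$ is* monotonic *if some monotonic explainer returns it on $(\mathcal S,I)$.*

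Equivalently, $\mathcal T$ is monotonic when

$$\mathcal T\text{ is an sbWAXp for }I\text{ in every sample }\mathcal S'\supseteq\mathcal S.\tag{1}$$

Indeed, every output of a monotonic explainer satisfies (1). Conversely, the explainer that returns all terms satisfying (1), among them $\mathbf v$, is monotonic because inclusion of samples is transitive.

**Consensus.** Fix a feature $i$, and take one premise $\Gamma_a\cup\{(x_i=a)\}$ for each $a\in\mathbb D_i$, where the term $\Gamma_a$ omits $i$. The *consensus* of these premises on $i$ is $\bigcup_a\Gamma_a$, provided this union is a term.

A *derivation* of $\mathcal T$ is a finite tree of terms with root $\mathcal T$, in which each inner node is the consensus of its children on a specified feature. A term used several times is simply repeated in the tree.

**Definition 2** (cbWAXp). *A term $\mathcal T\subseteq\mathbf v$ is a* consensus-based WAXp *(cbWAXp) for $I=(\mathbf v,c)$ if it has a derivation whose leaves all belong to $\mathbb S_c$.*

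## 3 Related Work

Monotonicity was introduced as an axiom for sample-based explainers by Amgoud, Cooper, and Debbaoui (2024), whose explainers may also consult the classifier. Its characterization for explainers that see only the sample is due to Mencía et al. (2026). We know of no published proof other than theirs. From it we keep the idea of refuting an explanation by giving unsampled points another class. Splitting a term on a missing feature also occurs in their backward induction.

Consensus goes back to Blake (1937) and Quine (1955). Building implicants by merging full assignments, one variable at a time, is the basis of the tabular method of Quine (1952) and McCluskey (1956), and the same pattern appears in Kalmár's (1935) completeness proof. For Boolean features, the tree grown in our proof is such a sequence of merges, read from the root.

The correspondence between tree-like resolution and decision trees is standard in proof complexity (Lovász et al. 1995). For finite domains, where consensus appears as resolution of nogoods, see Itsykson et al. (2014). We borrow this point of view, but invoke none of these results. Our contribution is to apply it to explanations, where it becomes especially simple because all leaves are points.

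## 4 Derivations as Decision Trees

### 4.1 The Characterization

The equivalence of (a) and (b) below is Theorem 1 of Mencía et al. (2026). The equivalence of (a) and (c) is their Theorem 2.

**Theorem 1.** *For an sbWAXp $\mathcal T$ for an instance $I=(\mathbf v,c)\in\mathcal S$, the following are equivalent:*

- *(a) $\mathcal T$ is a cbWAXp;*
- *(b) $\mathcal T$ is monotonic;*
- *(c) $\mathcal T$ is a guaranteed ground-truth WAXp.*

*Proof.* (a) ⇒ (b). Take a derivation of $\mathcal T$ with leaves in $\mathbb S_c$, and any point $\mathbf u\supseteq\mathcal T$. Walk down from the root, and at each consensus on a feature $i$ move to the child containing $(x_i=u_i)$. The other literals of this child belong to its parent, so the current term always stays inside $\mathbf u$. The leaf reached is a point contained in $\mathbf u$, hence it is $\mathbf u$. So every point containing $\mathcal T$ already has class $c$ in $\mathcal S$, and (1) holds.

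(b) ⇒ (c). The full table of an extension is a sample containing $\mathcal S$. Apply (1) to it.

(c) ⇒ (a). Grow a tree from the root $\mathcal T$: while some leaf $\mathcal U$ omits a feature $i$, give it the children $\mathcal U\cup\{(x_i=a)\}$, for $a\in\mathbb D_i$. Every branch ends, after $m-|\mathcal T|$ steps, in a point containing $\mathcal T$. Each inner node $\mathcal U$ is the consensus of its children, with all $\Gamma_a=\mathcal U$, so the tree is a derivation. Now extend $\mathcal S$ by giving all unsampled points a class $c'\neq c$. By (c), this extension assigns $c$ to every leaf, so every leaf belongs to $\mathbb S_c$. □

Two conventions of the original paper deserve a remark. First, its classifiers are non-constant. The extension used above respects this, since it either takes both values $c$ and $c'$, or equals the sampled classifier because all points are sampled. Second, its consensus closure is phrased in terms of WAXps rather than arbitrary terms. This gives the same closure: the walk can start at any node, and shows that all points containing that node lie in $\mathbb S_c$.

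**Example 2.** *In Example 1, the term $00{\ast}$ has the two derivations below.*

```
              00*                      00*
        x3=0 /   \ x3=1          x3=0 /   \ x3=1
          *00     0*1               000   001
          / \     / \
       000  100 001  011
```

*On the left, the point $001$ walks through $00{\ast}$ and $0{\ast}1$ to the leaf $001$. The point $000$ reaches itself through ${\ast}00$. On the right is the tree grown in the proof. The tree grown from $0{\ast}{\ast}$ would have the unsampled leaf $010$, and giving that point class $1$ refutes $0{\ast}{\ast}$.*

### 4.2 Consequences

The algorithms of Mencía et al. rest on their Lemma 1, which we now obtain as a by-product.

**Corollary 1.** *An sbWAXp $\mathcal T$ for $(\mathbf v,c)$ is a cbWAXp if and only if $\mathsf{dom}(\mathcal T)\subseteq\mathbb S_c$.*

*Proof.* The walk proves the inclusion from (a). The inclusion gives (c) at once. □

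The proof also bounds the size of derivations.

**Corollary 2.** *Let $\mathcal T$ be a cbWAXp for $(\mathbf v,c)$. The least number of leaves in a derivation of $\mathcal T$ from $\mathbb S_c$ is $|\mathsf{dom}(\mathcal T)|$, and fewer than $|\mathbb S_c|$ consensus steps suffice.*

*Proof.* By the walk, every such derivation has each point of $\mathsf{dom}(\mathcal T)$ as a leaf. The grown tree has no other leaves. It repeats none, since two leaves disagree on the feature at which their branches separate. Its inner nodes have at least two children each, so there are fewer of them than $|\mathsf{dom}(\mathcal T)|\le|\mathbb S_c|$. □

## 5 Comparison with Known Arguments

### 5.1 The Original Proof

Table 1 lists the auxiliary results that Mencía et al. (2026) use for their two theorems, and what takes their place here.

| Original proof | Present proof |
|---|---|
| Propositions 1 and 2: consensus preserves ground-truth WAXps | Not needed |
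| Proposition 4: the closure grows with the sample | Definition 1 restated as (1) |
| Lemma 1, *only if*: induction on derivation length, tracking domains | One point follows one branch |
| Lemma 1, *if*: contrapositive, by backward induction over underivable sbWAXps | The derivation is exhibited |
| Propositions 5 and 6: two counterexample constructions | One extension, used once |

Table 1: The two proofs, step by step.

The original argument establishes soundness twice, in Propositions 1 and 2 and again in Lemma 1. Ours does so once. The walk and the growth of the tree are, formally, elementary inductions. However, they concern only sets of literals, and make no claim about the explanatory status of an inner node.

This matters for checking the proof, because the original Lemma 1 needs two small repairs, both in claims about inner nodes:

1. It equates the domain of a consensus with the union of the domains of its premises. Only inclusion holds. In Example 2, the premise ${\ast}00$ covers $100$, while the consensus $00{\ast}$ does not.
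2. Its inductive step assumes that adding a literal to an sbWAXp yields an sbWAXp, while its base case requires every sbWAXp to cover a sampled point. In Example 1, $01{\ast}$ is an underivable sbWAXp for $(011,0)$, but its only underivable child, $010$, covers no sampled point. The induction must range over all terms instead.

Neither issue affects the truth of the lemma, and neither step occurs in Section 4.

### 5.2 The Classical Completeness Theorems

One could also start from the theorem that iterated consensus produces all prime implicants of a Boolean formula in disjunctive normal form (Blake 1937; Quine 1955). That theorem would have to be proved for finite domains. It would then have to be extended to the non-prime implicants, since Theorem 1 covers all weak explanations and the calculus has no rule for adding literals. Soundness and the link with monotonicity would still remain to be shown.

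The general translation of decision trees into resolution has a similar overhead. It relabels the tree from the leaves upward, distinguishes whether the tested feature occurs in the label of each child, and in general derives only a subterm of the root. Our leaves mention every feature, so the decision tree is a derivation of exactly $\mathcal T$ as it stands. No relabeling, subsumption or case distinction is required.

## 6 Conclusions

The equivalence of consensus-based, monotonic and guaranteed ground-truth explanations follows from two facts about trees. Every derivation of a term from points has all the points satisfying that term among its leaves, and some derivation has no other leaves. This yields both characterization theorems of Mencía et al. (2026) in full generality, recovers the criterion behind their algorithms, and gives each monotonic explanation a derivation with fewer steps than there are instances in the sample.
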